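# THE RESTRICTED ISOMETRY PROPERTY FOR LINEAR ECHO STATE NETWORKS WITHOUT INHIBITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random orthogonal network can stably store sparse input sequences that are much longer than its number of nodes. Such a network mixes excitatory and inhibitory connections, and we ask how much of this memory survives when every recurrent weight is nonnegative. We consider single-input linear networks of spectral radius at most one, driven by length-$N$ sequences that are $K$-sparse in the canonical basis. For fixed conditioning and $K$ larger than a constant, we show that the least number of nodes giving the Restricted Isometry Property is
$$\min\{N,\ KN^{1/3},\ K^2\log^2N\},$$
up to a factor polylogarithmic in this number. The lower bound allows non-normal connectivity, feed-forward weights of either sign, and any linear readout. The memory capacity of $M$ excitatory nodes therefore has two transitions, at $K\approx M^{1/2}$ and $K\approx M^{2/3}$. In contrast, $O(K\log^4N)$ nodes suffice if one of them may be inhibitory.

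***Index Terms***— Compressed Sensing, Echo State Networks, Sequence Memory, Nonnegative Matrices

## 1. INTRODUCTION

A recurrent network can use a past input only while some trace of it remains in the network state. The length of the input history that the state retains is called the Short Term Memory (STM) capacity. For linear networks with unstructured inputs, this capacity is at most the number of nodes [1, 2].

Sparse inputs can be stored for longer. After an approximate analysis by Ganguli and Sompolinsky [3], Yap, Charles and Rozell [4] established this with the Restricted Isometry Property (RIP). They showed that an orthogonal Echo State Network (ESN) with uniformly random eigenvalues and $O(K\log^4N)$ nodes stably embeds all $K$-sparse sequences of length $N$. Later work treats other topologies, infinite inputs and multiple input streams [5, 6]. The recent RIP bound of [7] for subsampled Fourier matrices lowers the count to $O(K\log(2K)\log(2eN/K))$ when the eigenvalues are random roots of unity.

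These networks have weights of both signs. In neural terms, they use inhibition. It is natural to ask whether they have to, and to our knowledge this has not been studied.

In this paper we determine, up to logarithmic factors, how many nodes a linear ESN with nonnegative recurrent weights and spectral radius at most one needs for the RIP in the canonical basis. Three architectures compete: a delay line, a bank of cycles of prime lengths, and a bank of oscillators with two feedback loops each. We prove that no network in the class does substantially better than the best of these. In particular, when $K=N^{\tau}$ with $0<\tau<1$ fixed, removing inhibition multiplies the required number of nodes by a power of $N$.

## 2. EXCITATORY NETWORKS AND SHORT TERM MEMORY

As in [4], the state $\boldsymbol x[n]\in\mathbb R^M$ starts at zero and evolves as
$$\boldsymbol x[n]=\boldsymbol W\boldsymbol x[n-1]+\boldsymbol z s[n].$$
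Writing $s_t=s[N-t]$ for the input received $t$ steps ago, we have
$$\boldsymbol x[N]=\boldsymbol A\boldsymbol s,\qquad \boldsymbol A=[\,\boldsymbol z\mid \boldsymbol W\boldsymbol z\mid\cdots\mid \boldsymbol W^{N-1}\boldsymbol z\,].$$
We call the network *excitatory* if all entries of $\boldsymbol W$ are nonnegative and its spectral radius satisfies $\rho(\boldsymbol W)\le1$. The second condition excludes exponential growth of perturbations. The feed-forward vector $\boldsymbol z\in\mathbb R^M$ is unrestricted.

Two lines of earlier work are close to this setting. Chandar [8], for binary matrices, and Allen-Zhu et al. [9], for nonnegative matrices, showed that a compressive RIP matrix of that kind needs roughly $K^2$ rows or more. Those results constrain the entries of the measurement matrix. They do not apply here, because $\boldsymbol A$ can have entries of both signs. Indeed, we will obtain the RIP with $M\ll\min\{K^2,N\}$.

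Karpelevich [10] described the possible locations of one eigenvalue of a stochastic matrix (see also [11]). Our oscillators use the trinomials that appear on the boundary of his region. A lower bound, however, must account for the whole spectrum, since many eigenvalues can share the same nodes.

## 3. THE RESTRICTED ISOMETRY PROPERTY

A matrix $\boldsymbol A$ satisfies RIP-$(K,\delta)$ if
$$(1-\delta)\|\boldsymbol s\|_2^2\le\|\boldsymbol A\boldsymbol s\|_2^2\le(1+\delta)\|\boldsymbol s\|_2^2$$
whenever $\boldsymbol s$ has at most $K$ nonzero entries. We fix $\delta\in(0,1)$ throughout. The positive constants $c,C$ depend only on $\delta$ and may change from line to line. We write $e(\theta)=e^{2\pi j\theta}$, and $\langle\theta\rangle$ for the distance from $\theta$ to the nearest integer.

We use the following standard result on random frequencies [12, Thm. 12.31].

**Theorem 3.1.** *Let $\theta_1,\dots,\theta_m$ be independent and uniform on $[0,1)$, with $m\ge CK\log^4N$. With probability at least $1-N^{-\log^3N}$, the matrix with entries $m^{-1/2}e(t\theta_k)$, $1\le k\le m$, $0\le t<N$, satisfies RIP-$(K,\delta/2)$.*

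Slight damping is harmless. If $r=1-\delta/(4N)$, then $r^{2N}\ge1-\delta/2$. Hence multiplying column $t$ of an RIP-$(K,\delta/2)$ matrix by $r^t$ gives an RIP-$(K,\delta)$ matrix.

## 4. RIP FOR EXCITATORY NETWORKS

In this section we construct the three networks and then state the matching lower bound. Let $3\le K\le N$ and $r=1-\delta/(4N)$.

**Delay line.** A directed path of $N$ nodes with unit weights, fed at its first node, has $\boldsymbol A=\boldsymbol I$.

**Prime cycles.** The second network realizes a Chinese remainder matrix of the kind used by Iwen [13]. By Chebyshev's estimates, the number $I$ of primes in $(Y,2Y]$ is of order $Y/\log Y$. Take one directed cycle of each such length, and feed one node of each cycle with weight $I^{-1/2}$.

With unit recurrent weights, the columns of $\boldsymbol A$ have norm one. The inner product of columns $t\ne t'$ is the fraction of these primes that divide $t-t'$, which is at most $\log N/(I\log Y)=O(\log N/Y)$. For $Y=CK\log N$, Gershgorin's theorem gives RIP-$(K,\delta/2)$. Multiplying $\boldsymbol W$ by $r$ gives RIP-$(K,\delta)$ with $\rho(\boldsymbol W)<1$ and $M\le2YI\le CY^2/\log Y$.

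**Two-loop oscillators.** Put $L=9(N/\delta)^{1/3}$ and fix an irrational $\theta$. Let $q<L\le p$ be the denominators of two consecutive convergents of its continued fraction. The errors of consecutive convergents alternate in sign and decrease, so
$$e(q\theta)=e^{\pm j\alpha},\qquad e(p\theta)=e^{\mp j\beta},\qquad 0<\beta<\alpha<2\pi/p.$$
Define the positive weights
$$\xi=\frac{r^q\sin\beta}{\sin(\alpha+\beta)},\qquad \xi'=\frac{r^p\sin\alpha}{\sin(\alpha+\beta)}.$$
Then $\lambda=re(\theta)$ satisfies $\xi\lambda^{-q}+\xi'\lambda^{-p}=1$. Consider the $p$-node network
$$(\boldsymbol W_\theta\boldsymbol x)_1=\xi x_q+\xi'x_p,\qquad(\boldsymbol W_\theta\boldsymbol x)_{i+1}=x_i\quad(1\le i<p).$$
It has eigenvalue $\lambda$, with eigenvector $v_i=\lambda^{-i}$.

To check stability, note that $\sin(\alpha+\beta)\ge\sin\beta+(1-\alpha^2)\sin\alpha$, while
$$1-r^p\ge\tfrac12\min\{1,\ L\delta/(4N)\}>4\pi^2/L^2>\alpha^2.$$
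Thus $\xi+\xi'<1$. The characteristic equation $y^p=\xi y^{p-q}+\xi'$ therefore has no root with $|y|\ge1$.

Now draw $m=\lceil CK\log^4N\rceil$ frequencies as in Theorem 3.1. For each $\theta_k$ take two copies of $\boldsymbol W_{\theta_k}$, fed by the real and imaginary parts of $\boldsymbol v/(\sqrt m\|\boldsymbol v\|_2)$. For real inputs, the combined network has
$$\|\boldsymbol A\boldsymbol s\|_2^2=\frac1m\sum_{k=1}^m\Big|\sum_t s_tr^te(t\theta_k)\Big|^2,$$
so it satisfies RIP-$(K,\delta)$ with probability at least $3/4$.

It remains to count the $M=2\sum_kp_k$ nodes. If $p_k\ge u$, then $\langle q\theta_k\rangle<1/u$ for some $1\le q<L$, which has probability at most $2L/u$. Consequently all $p_k$ are below $8mL$ with probability at least $3/4$, and
$$\mathbb E\min\{p_k,8mL\}\le2L(1+\log4m).$$
By Markov's inequality and a union bound, with probability at least $1/4$ the RIP holds and $M\le16mL(1+\log4m)$. We have proved the following.

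**Theorem 4.1.** *For $3\le K\le N$, there is an excitatory network with $\rho(\boldsymbol W)<1$ for which $\boldsymbol A$ satisfies RIP-$(K,\delta)$ and*
$$M\le C\min\Big\{N,\ \ KN^{1/3}\log^5N,\ \ \frac{K^2\log^2N}{\log(K\log N)}\Big\}.$$

Our main result, proved in Section 5, is that all three terms are needed.

**Theorem 4.2.** *There is a constant $K_0$, depending only on $\delta$, with the following property. Let $K_0\le K\le N$, consider any excitatory network with $M$ nodes, and let $\boldsymbol R$ be any real matrix with $M$ columns. If $\boldsymbol R\boldsymbol A$ satisfies RIP-$(K,\delta)$, then*
$$M\ge c\min\Big\{\frac N{\log N},\ \ KN^{1/3},\ \ \frac{K^2\log^2N}{\log^2(K\log N)}\Big\}.$$

We draw three consequences. First, the theorems determine the exponents of the STM capacity. Let $N_*$ be the largest $N$ for which some excitatory network with at most $M$ nodes satisfies RIP-$(K,\delta)$. For $K=\lceil M^\tau\rceil$ with $\tau$ fixed and $M\to\infty$, solving the two bounds for $N$ gives
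$$N_*=\begin{cases}\exp\big(M^{1/2-\tau+o(1)}\big),&0<\tau<1/2,\\ M^{3(1-\tau)+o(1)},&1/2<\tau\le2/3,\\ M^{1+o(1)},&2/3\le\tau<1.\end{cases}$$
In the last range $N_*\le CM\log M$, so the classical limit of [1, 2] returns up to a logarithm. With signed weights, the capacity is superpolynomial in $M$ for every $\tau<1$.

Second, Theorem 4.2 extends to signed networks whose matrix of absolute values satisfies $\rho(|\boldsymbol W|)\le1$. With strict inequality, this is a standard sufficient condition for the echo state property [14]. Split $\boldsymbol W=\boldsymbol W^+-\boldsymbol W^-$ into positive and negative parts. The nonnegative matrix
$$\begin{bmatrix}\boldsymbol W^+&\boldsymbol W^-\\ \boldsymbol W^-&\boldsymbol W^+\end{bmatrix}$$
is similar to $\mathrm{diag}(|\boldsymbol W|,\boldsymbol W)$, so its spectral radius is $\rho(|\boldsymbol W|)$. With feed-forward vector $(\boldsymbol z,\boldsymbol 0)$ and readout $[\boldsymbol R\mid-\boldsymbol R]$, it reproduces $\boldsymbol R\boldsymbol A$. The lower bound therefore holds with $c/2$ in place of $c$.

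Third, a single inhibitory node removes the obstruction, by a device similar to that of Parisien et al. [15]. Section 3, applied with $\delta/2$, gives an RIP-$(K,\delta/2)$ network $(\boldsymbol W_0,\boldsymbol z_0)$ made of $O(K\log^4N)$ damped plane rotations. For $\eta>0$, put
$$\boldsymbol J=\begin{bmatrix}\boldsymbol I\\ \eta\boldsymbol 1^T\end{bmatrix},\qquad \boldsymbol V=[\,\boldsymbol W_0+\boldsymbol 1\boldsymbol 1^T\mid-\eta^{-1}\boldsymbol 1\,],$$
and let $\boldsymbol W=\boldsymbol J\boldsymbol V$ and $\boldsymbol z=\boldsymbol J\boldsymbol z_0$. Only the last column of $\boldsymbol W$ has negative entries. Since $\boldsymbol V\boldsymbol J=\boldsymbol W_0$, we have $\rho(\boldsymbol W)<1$ and $\boldsymbol W^t\boldsymbol z=\boldsymbol J\boldsymbol W_0^t\boldsymbol z_0$. For small $\eta$, this network satisfies RIP-$(K,\delta)$.

## 5. PROOF OF THE LOWER BOUND

We associate with the network a measure $\sigma$ on frequencies. The RIP prevents $\sigma$ from concentrating near rationals with small denominators (Lemma 5.1). On the other hand, $\sigma$ must concentrate near the spectrum of $\boldsymbol W$ (Lemma 5.2). Nonnegativity then limits how much of the remaining mass each node can account for (Lemma 5.3).

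Put $B=(1+\delta)/(1-\delta)$ and $\boldsymbol a_t=\boldsymbol R\boldsymbol W^t\boldsymbol z/\sqrt{1-\delta}$ for $0\le t<N$. Then
$$1\le\|\boldsymbol a_t\|_2^2\le B,\qquad\Big\|\sum_ts_t\boldsymbol a_t\Big\|_2^2\le B\|\boldsymbol s\|_2^2\quad\text{for $K$-sparse }\boldsymbol s.\tag{1}$$

Let $b_D(y)=(1+y+\dots+y^{D-1})/D$ and $H=\lfloor N/6\rfloor+1$. Let $w(y)=\sum_tw_ty^t$ be the positive multiple of $b_H^3$ with $\sum_tw_t^2=1$. Its degree is at most $N/2$. The coefficients of $b_H^3$ sum to one and number at most $N$, so $|w|\le\sqrt N|b_H|^3$. On $\mathbb R/\mathbb Z$, define
$$d\sigma(\theta)=\Big\|\sum_tw_te(t\theta)\boldsymbol a_t\Big\|_2^2\,d\theta.$$
By Parseval's identity, its total mass lies in $[1,B]$.

**Lemma 5.1.** *For every finite $T\subset\mathbb Z$, every integer $q\ge1$ and every $\eta>0$,*
$$\int\Big|\sum_{t\in T}e(t\theta)\Big|^2d\sigma\le B|T|\Big(1+\frac{|T|}K\Big),\tag{2}$$
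$$\sigma\{\theta:\langle q\theta\rangle\le\eta\}\le3B\Big(\frac1K+4\eta\Big).\tag{3}$$

*Proof.* By Parseval's identity, the integral in (2) equals $\sum_{u\in\mathbb Z}\|\sum_{t\in T}w_{u+t}\boldsymbol a_{u+t}\|_2^2$, where terms outside the support of $w$ are zero. If $|T|\le K$, this is at most $B|T|$ by (1). For general $T$, split $T$ into $\lceil|T|/K\rceil$ such sets and apply Cauchy–Schwarz.

The bound (3) is trivial for $\eta>1/4$. Otherwise let $D=\min\{K,\lfloor1/(2\eta)\rfloor\}$ and $T=\{0,q,\dots,(D-1)q\}$. When $\langle q\theta\rangle\le\eta$, the exponential sum has modulus at least $2D/\pi$. The set in (3) therefore has measure at most $\pi^2B/(4D)$, and $1/D\le1/K+4\eta$. ∎

From now on, sums over $\lambda$ run over the eigenvalues of $\boldsymbol W$ with algebraic multiplicity. Define
$$\Lambda(\theta)=\sum_\lambda\frac1{|1-\lambda e(\theta)|},\qquad\varepsilon=\frac1{2500\sqrt B},\qquad\Omega=\{\theta:\Lambda(\theta)>\varepsilon N\}.$$
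The next lemma needs no assumption on eigenvectors or Jordan blocks. Its proof uses a polynomial form of a classical device, in which a product with prescribed zeros is tamed by a product of short averaging kernels (see, e.g., [16]).

**Lemma 5.2.** $\sigma(\Omega)\ge3/4$.

*Proof.* For $D\ge2$ and $|y|=1$, we first show that
$$|b_D(y)|^2\Big(1+\frac{D^2|1-y|^2}{4\pi^2}\Big)\le1.\tag{4}$$
By continuity, assume $y^D\neq1$, and put $y_k=ye(k/D)$ for $0\le k<D$. Then $\sum_k|b_D(y_k)|^2=1$ and $|b_D(y_k)|=|b_D(y)|\,|1-y|/|1-y_k|$. Two of the $y_k$ lie within $2\pi/D$ of $1$, so one of them has $k\ne0$. Keeping that term and the term $k=0$ gives (4).

Fix $\theta\notin\Omega$. For each eigenvalue, put $\zeta=\lambda e(\theta)$, $d=|1-\zeta|\in(0,2]$ and $D=\lceil2\pi/d\rceil$, and let
$$g_\lambda(y)=\frac{(y-\zeta)(1-\zeta y)}{(1-\zeta)^2}\,b_D(y)^2.$$
On the unit circle the fraction equals $y\,[1+\zeta|1-y|^2/(1-\zeta)^2]$. Since $|\zeta|\le1$, (4) gives $|g_\lambda|\le1$ there. Also $g_\lambda(1)=1$ and $\deg g_\lambda\le2D\le17/d$.

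The product $\varphi=\prod_\lambda g_\lambda$ thus has degree at most $17\varepsilon N<N/2$. Bernstein's inequality gives
$$|1-\varphi(y)|\le17\varepsilon N|1-y|\qquad(|y|=1).$$

The polynomial $y\mapsto(w\varphi)(e(\theta)y)$ has degree less than $N$ and is divisible by the characteristic polynomial of $\boldsymbol W$. By the Cayley–Hamilton theorem, $\sum_t(w\varphi)_te(t\theta)\boldsymbol a_t=\boldsymbol 0$. Writing $\hat{\boldsymbol a}(\theta)=\sum_{t<N}e(t\theta)\boldsymbol a_t$, we obtain
$$\sum_tw_te(t\theta)\boldsymbol a_t=\int_0^1\big(w(1-\varphi)\big)(e(u))\ \hat{\boldsymbol a}(\theta-u)\,du.$$
The scalar factor is bounded in modulus by
$$17\varepsilon N^{3/2}|b_H(e(u))|^3\,|1-e(u)|,$$
which does not depend on $\theta$. Since $|b_H(y)||1-y|\le2/H$ and $\int_0^1|b_H(e(u))|^2du=1/H$, this majorant has integral at most $1224\,\varepsilon/\sqrt N$. Finally $\int\|\hat{\boldsymbol a}\|_2^2\le BN$, so Young's inequality gives $\sigma(\Omega^c)\le1224^2\varepsilon^2B\le1/4$. ∎

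We now use nonnegativity. Let $f_{i,t}\ge0$ be the total weight of the walks of length $t$ that start at node $i$ and first return to it at their last step. Here the weight of a walk is the product of its edge weights. Put $F_i(y)=\sum_{t\ge1}f_{i,t}y^t$. Cutting closed walks at their returns gives the usual renewal identity
$$\sum_{t\ge0}(\boldsymbol W^t)_{ii}\,y^t=\sum_{k\ge0}F_i(y)^k.$$
The left side is finite for $0\le y<1$. Hence $F_i(y)<1$ there, and $F_i(1)\le1$. Summing over $i$ gives
$$\sum_\lambda\frac1{1-\lambda y}=\sum_{i=1}^M\frac1{1-F_i(y)}\qquad(|y|<1).$$

Let $P(\zeta)=(1-|\zeta|^2)/|1-\zeta|^2=2\,\mathrm{Re}\,(1-\zeta)^{-1}-1$ be the Poisson kernel. For $0<\ell\le1$, it follows that
$$\nu_\ell(\theta):=\sum_\lambda P\big((1-\ell)\lambda e(\theta)\big)=\sum_{i=1}^MP\big(F_i((1-\ell)e(\theta))\big).\tag{5}$$
An eigenvalue with $|1-\lambda e(\theta)|\le\ell$ contributes at least $1/(4\ell)$ to the first sum, so
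$$\#\{\lambda:|1-\lambda e(\theta)|\le\ell\}\le4\ell\,\nu_\ell(\theta).\tag{6}$$
We will also use the following decomposition into nonnegative terms:
$$1-\mathrm{Re}\,F_i((1-\ell)e(\theta))=\big(1-F_i(1)\big)+\sum_tf_{i,t}\big(1-(1-\ell)^t\cos2\pi t\theta\big).\tag{7}$$

**Lemma 5.3.** *Let $0<\kappa\le1/4$ and $0<\ell\le1$. Let $E(\kappa,\ell)$ be the set of $\theta$ such that $\langle q\theta\rangle\le\sqrt\kappa/2$ for some integer $1\le q\le4\kappa/\ell$. Then*
$$\sigma(E(\kappa,\ell))\le\frac{12B\kappa}{\ell}\Big(\frac1K+2\sqrt\kappa\Big),\qquad\int_{E(\kappa,\ell)^c}\nu_\ell\,d\sigma\le4BM\Big(1+\frac2{\kappa K}\Big).$$

*Proof.* The first bound is (3) summed over $q$. For the second, fix a node $i$ and write $F=F_i((1-\ell)e(\theta))$.

Suppose $|1-F|<\kappa$. By (7), $F_i(1)>3/4$, and so some $t\ge1$ has $(1-\ell)^t\cos2\pi t\theta>1-2\kappa$. The inequality $1-2\kappa\ge e^{-4\kappa}$ gives $t<4\kappa/\ell$. The inequality $1-\cos2\pi x\ge8\langle x\rangle^2$ gives $\langle t\theta\rangle<\sqrt\kappa/2$. Thus $\theta\in E(\kappa,\ell)$.

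Now let $G(y)=(1-\kappa)F_i((1-\ell)y)=\sum_tG_ty^t$. Outside $E(\kappa,\ell)$ we have $|1-G(e(\theta))|\le|1-F|+\kappa\le2|1-F|$, and hence
$$P(F)\le4P(G(e(\theta))).$$

To integrate the right side, we feed the network a random spike train built from its own return times. Put $\gamma=1-G(1)\ge\kappa$. Start at $0$, and at each step either stop, with probability $\gamma$, or advance by $t$, with probability $G_t$. Let $T$ be the set of visited integers. Its size is geometric, with $\mathbb E|T|=1/\gamma$ and $\mathbb E|T|^2\le2/\gamma^2$. Grouping pairs of points of $T$ by the number of steps between them gives
$$\mathbb E\Big|\sum_{t\in T}e(t\theta)\Big|^2=\frac1\gamma\Big(1+2\,\mathrm{Re}\sum_{k\ge1}G(e(\theta))^k\Big)=\frac{P(G(e(\theta)))}\gamma.$$
Taking expectations in (2) yields $\int P(G(e(\theta)))\,d\sigma\le B(1+2/(\kappa K))$. Summing over the nodes in (5) finishes the proof. ∎

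*Proof of Theorem 4.2.* **Step 1.** We show that
$$M\ge c\min\{N/\log N,\ KN^{1/3},\ K^2\}.\tag{8}$$
We may assume $M\le\varepsilon N/4$. For $0\le k\le\lfloor\log_2N\rfloor$, put
$$L_0=\frac{\min\{K,N^{1/3}\}}{800B},\qquad\ell_k=\frac{2^k}N,\qquad\kappa_k=\frac{2^{k/2}L_0}N\le\frac14.$$
Let $E=\bigcup_kE(\kappa_k,\ell_k)$ and $S=\sum_k\nu_{\ell_k}$. Lemma 5.3 gives
$$\sigma(E)\le12B\sum_k\Big(2^{-k/2}\frac{L_0}K+2\cdot2^{-k/4}\frac{L_0^{3/2}}{\sqrt N}\Big)\le\frac14.$$

Suppose that $S(\theta)\le\varepsilon N/16$. By (6), no eigenvalue has $|1-\lambda e(\theta)|\le\ell_0$. Those with $\ell_{k-1}<|1-\lambda e(\theta)|\le\ell_k$ contribute at most $8\nu_{\ell_k}(\theta)$ to $\Lambda(\theta)$. The largest $\ell_k$ exceeds $1/2$, so the remaining eigenvalues contribute at most $2M$. Hence $\Lambda(\theta)\le8S(\theta)+2M\le\varepsilon N$.

It follows that $S>\varepsilon N/16$ on $\Omega$. By Lemma 5.2, $\sigma(\Omega\setminus E)\ge1/2$. A second use of Lemma 5.3 gives
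$$\frac{\varepsilon N}{32}\le\int_{E^c}S\,d\sigma\le4BM\Big(\log_2(2N)+\frac{7N}{L_0K}\Big),$$
which proves (8).

**Step 2.** Suppose that $N\ge(C_1M)^8$, where $C_1\ge128$ is a large constant depending only on $\delta$. We show that
$$M\ge c\,\big(K\log N/\log 2M\big)^2.\tag{9}$$
Put $\ell=M/(\varepsilon N)$ and $\kappa=16M\ell$. For large $C_1$ we have $256M\kappa<1$.

We first assign a loop length to each node $i$ for which $\gamma_i:=1-F_i(1-\ell)<\kappa$. If $t>8\gamma_i/\ell$, then $1-(1-\ell)^t\ge1-e^{-8\gamma_i}\ge4\gamma_i$. By (7) at $\theta=0$, the weights $f_{i,t}$ of these lengths sum to at most $1/4$, while $F_i(1)\ge3/4$. We can therefore choose $t_i$ with
$$1\le t_i\le8\gamma_i/\ell<128M,\qquad f_{i,t_i}\ge\frac1{256M}.\tag{10}$$

Let $\theta\in\Omega$, and write $d_i=|1-F_i((1-\ell)e(\theta))|\ge\gamma_i$. Some eigenvalue has $|1-\lambda e(\theta)|<\ell$. Since $P(\zeta)\le2/|1-\zeta|$, (5) and (6) give $\sum_i1/d_i\ge1/(8\ell)$. The nodes with $d_i\ge\kappa$ contribute at most $1/(16\ell)$ to this sum. Each other node has $1/d_i\le8/(\ell t_i)$ by (10). Hence
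$$\sum_{i:\,d_i<\kappa}\frac1{t_i}\ge\frac1{128}.$$
For these nodes, (7) and (10) give $1-(1-\ell)^{t_i}\cos2\pi t_i\theta<256M\kappa<1$, and so
$$\langle t_i\theta\rangle\le\eta:=23M\sqrt\ell.$$
Put $\omega_q=\#\{i:t_i=q\}/q$, which does not depend on $\theta$. We have shown that
$$\sum_qq\,\omega_q\le M,\qquad\sum_{q:\,\langle q\theta\rangle\le\eta}\omega_q\ge\frac1{128}\quad(\theta\in\Omega).$$

Form a random set $Q$ by including each $q$ independently with probability $\min\{1,\omega_q\}$. Treating $q\le\sqrt M$ and $q>\sqrt M$ separately gives $\mathbb E|Q|\le2\sqrt M$. Let
$$U=\bigcup_{q\in Q}\{\theta:\langle q\theta\rangle\le\eta\}.$$
Each $\theta\in\Omega$ lies in $U$ with probability at least $1-e^{-1/128}\ge1/129$. By Lemma 5.2, $\mathbb E\,\sigma(U)\ge1/172$.

For an upper bound on $\sigma(U)$, let $h=\lfloor\log N/(4\log(128M))\rfloor\ge2$. Split $Q$ into at most $1+|Q|/h$ groups of at most $h$ elements. The product $q_*$ of a group is at most $N^{1/4}$. If $\langle q\theta\rangle\le\eta$ for a member $q$ of the group, then $\langle q_*\theta\rangle\le N^{1/4}\eta$. Applying (3) once per group and taking expectations gives
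$$\frac1{172}\le3B\Big(1+\frac{2\sqrt M}h\Big)\Big(\frac1K+4N^{1/4}\eta\Big)\le3B\Big(\frac1K+\frac{2\sqrt M}{hK}+\frac{184}{\sqrt\varepsilon\,C_1^2}\Big).$$
Choose $K_0$ and $C_1$ so that the first and last terms on the right contribute at most $1/344$. Then $\sqrt M\ge chK$, which is (9).

**Step 3.** If $N<(C_1M)^8$, then $\log N/\log2M\le C$. Together, (8) and (9) therefore give, in all cases,
$$M\ge c\min\big\{N/\log N,\ KN^{1/3},\ (K\log N/\log2M)^2\big\}.$$
If $M>(K\log N)^2$, the theorem is immediate. Otherwise $\log2M\le3\log(K\log N)$, and the theorem follows from the last display. ∎

## 6. CONCLUSIONS

For linear networks with nonnegative recurrent weights and spectral radius at most one, we determined the number of nodes needed for the RIP in the canonical basis, at fixed conditioning and for $K\ge K_0$. The upper and lower bounds differ by a factor $O(\log^5M)$. Within this model, node counts nearly linear in the sparsity require inhibition when $K$ is a fixed fractional power of $N$, and one inhibitory node is enough. Without inhibition, the capacity still exceeds the network size by a polynomial factor or more when $K=\lceil M^\tau\rceil$ with $0<\tau<2/3$.

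Several questions remain open. We have not closed the logarithmic gaps, and in particular we do not know whether $N/\log N$ can be replaced by $N$ in Theorem 4.2. The lower bound tests the network with spike trains, so other sparsity bases may give other exponents. Finally, the theorem concerns stable embedding of all sparse inputs. Weaker guarantees, such as recovery of typical inputs, may be attainable with fewer excitatory nodes.
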